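\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}

\title{The Minimum Number of Controllers for Resiliency of Cyber-Physical Systems
with Re-Initialization and Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyber-physical system (CPS) can be protected by switching among $n$ controllers and
re-initializing each one, in time $t_r$, after it has been used. Fu, Krishnamurthy, and
Khorrami gave a sufficient condition for mean-square boundedness under one fixed rotation.
This work determines what the best switching strategy can achieve. Attack times and detector
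outputs are independent and identically distributed across controller sessions, a controller
is exposed only while connected, and the switch reads the detector but not the plant state.
Boundedness is required for every plant with given Lyapunov decay and growth rates.
For stealthy attacks, a closed-form condition is shown to be necessary and sufficient for every
$n\ge2$. For an arbitrary detector, a stopping problem for a single session decides whether
any number of controllers is enough. If so, it yields a constant $\kappa$ such that every
strategy needs more than $\kappa t_r$ controllers, while a proposed credit-based strategy
needs only $\kappa t_r+O(\sqrt{t_r}\ln t_r)$ as $t_r\to\infty$. Under two nondegeneracy
conditions, the excess over $\kappa t_r$ has the exact order $t_r^{1/3}$. Examples show that
the fixed rotation can need an arbitrarily large multiple of the minimum, and that it can fail
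for every $n$ when sixteen controllers suffice.
\end{abstract}

\noindent\textbf{Key words:} Cyber-Physical System; Redundancy; Switching Strategy;
Re-Initialization; Anomaly Detection; Optimal Stopping.

\section{Introduction}

The controllers of a cyber-physical system (CPS) run on networked computers, and an intruder
who takes over one of them can drive the physical process away from its operating point.
Restarting the controller removes the intruder but interrupts the control law
\cite{Abdi,Arroyo,RKS}. Switching among redundant controllers limits the influence of any one
of them \cite{KK}. An anomaly detector indicates when to act, although it may be late or
wrong. Each additional controller has a cost, so a designer who combines these defenses needs
to know how many are required.

The closest earlier work is that of Fu, Krishnamurthy, and Khorrami \cite{FKK}, whose model is
used here. Their strategy, called the \emph{fixed rotation} below, gives each of $n$
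controllers a slot of length $T_0=t_r/(n-1)$, where $t_r$ is the re-initialization time. Their
main result \cite[Theorem~3]{FKK} states that the CPS is mean-square bounded if
\begin{equation}
\E\big[e^{\lambda_aT_0-(\lambda+\lambda_a)\min\{\tau,\,T_0-t_c\}}\big]<1. \label{eq:old}
\end{equation}
Here $\tau$ is the attack time, $t_c$ is the authentication time, and $\lambda$ and
$\lambda_a$ are decay and growth rates of a Lyapunov function. Condition \eqref{eq:old}
concerns one schedule, it gains nothing from the detector, and \cite{FKK} leaves necessity
open. When it fails, the designer cannot tell whether more hardware is needed or only a better
schedule.

This paper treats all strategies driven by a clock and the detector, including adaptive and
randomized ones. We assume independent and identically distributed (i.i.d.) sessions and no
exposure of disconnected controllers, and we ask for boundedness of every plant with decay
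rate $a$ and growth rate $b$. The difficulty is that reacting to an alarm uses up a spare
controller. An unlikely run of fast attacks can empty the pool, and such runs can dominate the
second moment of the state. We show that this effect is captured by
\[
\Lambda(\theta)=\inf_L\ln\E\big[e^{\theta L-(a+b)\min\{\tau,(L-t_c)^+\}}\big],\qquad
\kappa=\max_{0\le\theta\le b}\frac{b-\theta}{-\Lambda(\theta)},
\]
where $L$ ranges over the bounded stopping times of the detector in a \emph{single} session.
If $\Lambda(b)=0$, no number of controllers is enough. Otherwise, the minimum number exceeds
$\kappa t_r$ for every $t_r$ and is asymptotic to $\kappa t_r$ as $t_r\to\infty$.

Several ingredients have precedents. Exact mean-stability tests are known for linear systems
under a given regenerative switching law \cite{OM,OP}, and Lyapunov conditions are known for
randomly switched nonlinear systems \cite{CL}. Here the switching law is to be designed under
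a resource constraint. Timed and alarm-driven recovery of replicas are combined in
\cite{Sousa}, and recovery decisions are optimized in \cite{HS,HL}; those works concern
replicated services rather than the moments of an unstable plant. Optimality of deterministic
timers is known for the mean completion time under restart \cite{PR}. Our counter is a leaky
bucket \cite{Turner}, and using its level as a price follows queue-based optimization
\cite{Neely}. The exponential drift inequalities are in the spirit of risk-sensitive control
\cite{HM} and effective bandwidths \cite{Chang}. A trade-off of the kind behind our exponent
$1/3$ appears for buffered communication in \cite{BG}, and cube-root losses occur in dynamic
pricing \cite{KR,BMZ}. Those results are for additive average costs.

The contributions are 1) a credit-based strategy whose boundedness condition contains
\eqref{eq:old} as a special case, 2) necessary conditions for all strategies, which give an
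exact closed-form test for stealthy attacks, and 3) the main result,
Theorem~\ref{thm:main}, on the minimum number of controllers for an arbitrary detector,
with the exact order of its remainder in nondegenerate cases. Sec.~\ref{sec:model} sets up the
model and Sec.~\ref{sec:strategy} describes the strategy. Sec.~\ref{sec:analysis} contains the
theorems and proofs. Sec.~\ref{sec:examples} works out examples, and
Sec.~\ref{sec:conclusion} concludes.

\section{Plant, Attack, and Defense Models}\label{sec:model}

\subsection{The Plant Class and Its Assumption}

The plant is $\dot x=f(x,u,w)$, with input $|u|\le u_{max}$ and disturbance $|w|\le w_{max}$,
where both bounds are positive. Fix $a,b>0$ and put $c=a+b$.

\begin{assumption}\label{as:plant}
There are a control law $u_c$, a continuously differentiable Lyapunov function $V\ge0$, and a
constant $C_V$ such that
\[
\dot V\le -aV+C_V\sqrt V\ \text{ if }u=u_c(x),\qquad
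\dot V\le bV+C_V\sqrt V\ \text{ for all }|u|\le u_{max}.
\]
Solutions exist for all $t\ge0$.
\end{assumption}

\begin{remark}
Assumptions 1 and 2 of \cite{FKK} give these inequalities with $a=\underline\alpha$ and
$b=\overline\gamma_1$ in the notation of that paper. A nonpositive $\overline\gamma_1$ can be
replaced by any positive number. The rates in \eqref{eq:old} satisfy
$\lambda<\underline\alpha$ and $\lambda_a>\overline\gamma_1$.
\end{remark}

\begin{example}\label{ex:worst}
Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=\chi(u_{max})=0$ and
$\chi(u_{max}/2)=1$. The scalar plant
\[
\dot x=\tfrac12\big(b-c\chi(u)\big)x+w,\qquad u_c\equiv u_{max}/2,\qquad V=x^2,
\]
has $\dot V\le-aV+2|x||w|$ under $u_c$ and $\dot V\le bV+2|x||w|$ under any input. It satisfies
Assumption~\ref{as:plant} and also Assumptions 1 and 2 of \cite{FKK}. Our necessity results
use only this plant, so they hold for both classes.
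\end{example}

\subsection{The Adversary and the Detector}

{\bf Sessions}: A session lasts from the connection of a controller to its release. Its first
$t_c\ge0$ time units are spent on authentication, with $u=0$. The controller then applies
$u_c$ for an attack time $\tau$, unless it is released earlier. We call this time
\emph{protected}. A session of length $t$ thus provides the protected time
\[
U(t)=\min\{\tau,(t-t_c)^+\}.
\]

\noindent{\bf Ability}: From session age $t_c+\tau$ until the release, the attacker chooses
any input with $|u|\le u_{max}$. The switch itself cannot be compromised.

\noindent{\bf Anomaly Detector}: The detector produces a signal $D(t)$, indexed by session
age, which may have any joint law with $\tau$. This covers delays, missed detections, false
alarms, and real-valued scores. Attacks are \emph{stealthy} if $D\equiv0$ and
\emph{instantly detected} if $D(t)=\mathbf 1\{t\ge t_c+\tau\}$.

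\begin{assumption}\label{as:iid}
The pairs $(\tau_k,D_k)$ of sessions $k=0,1,\dots$ are independent copies of $(\tau,D)$, and
$0\le\tau<\infty$ almost surely.
\end{assumption}

The analysis of \cite{FKK} also starts the attack clock after authentication, and it uses
independence implicitly when it chains successive slots.

\subsection{The Defender and Admissible Strategies}

{\bf Ability}: There are $n\ge2$ controllers, all ready at time zero. A released controller is
ready again after $t_r>0$ time units. Between sessions, $u=0$. A \emph{rule} is a stopping time
$L\in[0,\infty]$ of the signal $D$. An example is ``release at the first alarm or at age $T$.''
Let $\Hc_k$ be generated by an independent random seed and the observations made in sessions
$0,\dots,k-1$. A \emph{strategy} selects, as measurable functions of $\Hc_k$, the starting time
$s_k$ of session $k$, a ready controller, and a rule. The value $s_k=\infty$ means that the
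session never takes place. Write $L_k$ and $U_k$ for its length and protected time.

Sessions do not overlap, and two of any $n+1$ consecutive sessions share a controller. Hence
\begin{equation}
s_k\ge\max\{s_{k-1}+L_{k-1},\,r_k\},\qquad r_k=s_{k-n}+L_{k-n}+t_r, \label{eq:feas}
\end{equation}
where $r_k=0$ for $k<n$. Conversely, any schedule obeying \eqref{eq:feas} is realized by using
the controllers in cyclic order. A strategy is \emph{prompt} if $s_0=0$ and \eqref{eq:feas}
holds with equality for all $k\ge1$.

\noindent{\bf Goal}: A strategy is \emph{resilient} if $\sup_{t\ge0}\E[V(x(t))]<\infty$ for
every plant satisfying Assumption~\ref{as:plant}, every initial state, and all admissible
disturbances and attack inputs. Let $n_*(t_r)$ be the least $n\ge2$ for which a resilient
strategy exists, with $n_*=\infty$ if there is none. It is nondecreasing in $t_r$, and every
$n\ge n_*$ also suffices. Throughout, $T_0=t_r/(n-1)$.

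\section{The Credit-Based Switching Strategy}\label{sec:strategy}

Alg.~\ref{alg} has a nominal period $\rho>0$ and a credit $q\in[0,K]$. Sessions longer than
$\rho$ earn credit, and shorter sessions spend it. The next controller is connected
immediately unless the credit would become negative. The release rule depends on $q$, so a
suspicious controller can be replaced readily when credit is plentiful and retained longer
when it is scarce.

\begin{algorithm}[ht]
\caption{Credit-Based Switching}\label{alg}
\begin{algorithmic}
\STATE Given $n$, $\rho>0$, $K\ge0$, and a table assigning a bounded rule to each $q\in[0,K]$
\STATE $q\leftarrow K$, $i\leftarrow1$
\LOOP
\STATE Run a session with controller $i$ and the rule for $q$; let $L$ be its length
\STATE Start re-initializing controller $i$
\STATE Apply $u=0$ for $(\rho-q-L)^+$ time units
\STATE $q\leftarrow\min\{K,(q+L-\rho)^+\}$, \ $i\leftarrow(i\bmod n)+1$
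\ENDLOOP
\end{algorithmic}
\end{algorithm}

The fixed rotation is the case $K=0$ and $\rho=T_0$, with the constant rule $L\equiv T_0$. In
\cite{FKK}, an alarm after a compromise also sets $u=0$ for the rest of the slot. This does
not change the protected time, so it has no effect on the results below.

\noindent{\bf Implementation Feasibility}: The switch stores the credit, a controller index,
and a finite table of rules. It never evaluates $V$. Designing the table requires the law of
$(\tau,D)$. A re-initialized controller may have to wait before it is used, which does not
happen in the fixed rotation. It must be kept isolated during this wait for
Assumption~\ref{as:iid} to be appropriate.

\section{Analysis of the Strategies and Their Limits}\label{sec:analysis}

Assumptions~\ref{as:plant} and \ref{as:iid} hold throughout. The letter $C$ denotes positive
constants that may change from line to line. Define
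\[
Y(s,t)=b(t-s)-c\cdot(\text{protected time in }[s,t]).
\]
This quantity is additive over adjacent intervals and $c$-Lipschitz in each argument. For one
session, define
\begin{equation}
Z_\theta(t)=e^{\theta t-cU(t)},\qquad
\Lambda(\theta)=\inf_{L\text{ bounded rule}}\ln\E[Z_\theta(L)]\quad(0\le\theta\le b).
\label{eq:Lambda}
\end{equation}
The function $\Lambda$ is nondecreasing. The constant rules show that
$-\infty<\ln\E[e^{-c\tau}]=\Lambda(0)\le\Lambda(b)\le0$.

\subsection{An Exact Criterion for Resiliency}

\begin{lem}\label{lem:suff}
A strategy is resilient if either of the following holds for some $\zeta\in(0,1)$:
\begin{enumerate}
\item[(a)] $\E[e^{Y(s,t)}]\le C\zeta^{t-s}$ for all $s\le t$;
\item[(b)] $s_0=0$, the gaps $s_{k+1}-s_k$ are at most a constant $S$, and
$\E[e^{Y(s_k,s_{k+m})}\mid\Hc_k]\le C\zeta^m$ for all $k,m\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $W(t)=e^{-Y(0,t)}V(x(t))$ satisfies $\dot W\le C_Ve^{-Y(0,t)/2}\sqrt W$ almost
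everywhere. Integrating the derivative of $\sqrt{W+\epsilon}$ and letting
$\epsilon\downarrow0$ gives
\[
\sqrt{V(x(t))}\le e^{Y(0,t)/2}\sqrt{V(x(0))}+\frac{C_V}{2}\int_0^te^{Y(s,t)/2}\,ds.
\]
Under (a), Minkowski's inequality bounds the $L^2$ norm of the right side uniformly in $t$.

Under (b), let $N$ and $N'$ be the first indices with $s_N\ge s$ and $s_{N'}\ge t$. They are
finite by \eqref{eq:feas}, and $\{N=k\}\in\Hc_k$. Moreover, $N'-N\ge(t-s)/S-1$ and
$Y(s,t)\le Y(s_N,s_{N'})+2cS$. Therefore
\[
\E[e^{Y(s,t)}]\le e^{2cS}\sum_{m\ge((t-s)/S-1)^+}\E[e^{Y(s_N,s_{N+m})}]\le C\zeta^{(t-s)/S},
\]
which is a bound of the form (a).
\end{proof}

\begin{thm}\label{thm:exact}
Let $J_n(t)$ be the infimum of $\E[e^{Y(0,t)}]$ over strategies with $n$ controllers. A
resilient strategy exists if and only if
\begin{equation}
J_n(t)<e^{-bt_r}\quad\text{for some }t>0. \label{eq:exact}
\end{equation}
In that case there is a prompt strategy, with uniformly bounded session lengths, for which
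$\E[e^{Y(0,s_m)}]\to0$ geometrically in $m$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:exact} holds, and take a strategy with $e^{bt_r}\E[e^{Y(0,t)}]<1$. Run
it until time $t$, end any current session, wait for $t_r$ time units, and repeat with a fresh
seed. All controllers are ready at the start of each block. The increments of $Y$ over the
blocks are i.i.d., and their exponentials have mean less than one. Since $Y$ is Lipschitz,
Lemma~\ref{lem:suff}(a) applies.

Each block contains a session with positive probability, so there are infinitely many sessions
almost surely. Their lengths are at most $t$. By \eqref{eq:feas},
$s_m\ge\lfloor m/n\rfloor t_r$. Thus $e^{Y(0,s_m)}\le e^c\sum_je^{Y(0,j)}$, where $j$ ranges
over the integers $j\ge\lfloor m/n\rfloor t_r$, and the expectation decays geometrically. Now
keep the same choices of rules and move every session to its prompt starting time. By
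induction, no $s_m$ increases. Neither does $Y(0,s_m)=bs_m-c\sum_{k<m}U_k$. This proves the
last assertion.

Suppose next that \eqref{eq:exact} fails. Apply any strategy to Example~\ref{ex:worst}, with
$x(0)=1$, $w\equiv w_{max}$, and attack input $u_{max}$. Then
\[
x(t)=e^{Y(0,t)/2}+w_{max}\int_0^te^{Y(s,t)/2}\,ds.
\]
A point lies in at most $n$ of the intervals $[s_k,s_k+t_r)$. If such an interval is contained
in $[0,t]$, then $Y(s,t)\ge Y(s_k,t)-bt_r$ on it. The square of a sum of nonnegative terms is
at least the sum of their squares, so
\begin{equation}
\E[x(t)^2]\ge C^{-1}\sum_k\E\big[e^{Y(s_k,t)};\,s_k\le t-t_r\big]. \label{eq:scalar}
\end{equation}
Given $\Hc_k$, the continuation from time $s_k$ is itself a strategy. On $\{s_k\le t-t_r\}$ we
therefore have $\E[e^{Y(s_k,t)}\mid\Hc_k]\ge J_n(t-s_k)\ge e^{-bt_r}$. If the expected total
number of sessions is infinite, \eqref{eq:scalar} tends to infinity. If it is finite, the total
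protected time is almost surely finite, because each $\tau_k$ is. Then
$x(t)^2\ge e^{Y(0,t)}\to\infty$ almost surely, and $\E[x(t)^2]\to\infty$ by Fatou's lemma.
\end{proof}

\begin{remark}
Computing $J_n$ is a control problem over the entire pool of controllers. The remaining results
replace it by conditions on one session.
\end{remark}

\subsection{Performance of Alg.~\ref{alg} and of Prompt Switching}

\begin{thm}\label{thm:alg}
Let $\psi:\mathbb R\to\mathbb R$ be continuous, constant on $(-\infty,0]$, and affine with
slope $b$ on $[K,\infty)$. Suppose that for each $q\in[0,K]$ there is a rule $L\le M$, where
$M$ is a constant, such that
\begin{equation}
\E\big[e^{b\rho-cU(L)+\psi(q+L-\rho)-\psi(q)}\big]<1. \label{eq:drift}
\end{equation}
If $n\rho\ge t_r+K+\min\{\rho,M\}$, then Alg.~\ref{alg} with a suitable finite table of these
rules is admissible and resilient.
\end{thm}

\begin{proof}
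For a fixed bounded rule, the left side of \eqref{eq:drift} is continuous in $q$. By
compactness, finitely many rules, assigned to subintervals of $[0,K]$, make it at most some
$\zeta<1$ for all $q$.

Let $q_k$ be the credit at the start of session $k$. The algorithm gives
\[
s_{k+1}-s_k=\max\{L_k,\rho-q_k\}\ge\rho+q_{k+1}-q_k.
\]
Hence $s_{k+j}-s_k\ge j\rho-K$. Since $s_k+L_k\le\min\{s_{k+1},s_k+M\}$, we obtain
$s_{k+n}-s_k-L_k\ge n\rho-K-\min\{\rho,M\}\ge t_r$. Thus \eqref{eq:feas} holds.

Put $P(q)=\psi(q)-bq$ and $y=q_k+L_k-\rho$. Checking the cases $y<0$, $0\le y\le K$, and $y>K$
shows that
\[
b(s_{k+1}-s_k)+P(q_{k+1})-P(q_k)=b\rho+\psi(y)-\psi(q_k).
\]
It follows that $\E[e^{Y(s_k,s_{k+1})+P(q_{k+1})}\mid\Hc_k]\le\zeta e^{P(q_k)}$. As $P$ is
bounded on $[0,K]$, iteration gives Lemma~\ref{lem:suff}(b).
\end{proof}

\begin{remark}\label{rem:rotation}
With $K=0$, $\psi(q)=bq^+$, and $L\equiv\rho=T_0$, condition \eqref{eq:drift} becomes
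\begin{equation}
\E[Z_b(T_0)]<1. \label{eq:rotation}
\end{equation}
This is implied by \eqref{eq:old} whenever $\lambda\le a$ and $\lambda_a\ge b$. If
\eqref{eq:rotation} fails, then \eqref{eq:scalar} at the times $t=mT_0$ shows that the fixed
rotation is not resilient. So \eqref{eq:rotation} is the exact condition for that strategy, and
any further gain requires a different schedule.
\end{remark}

For small pools, the following test for a prompt strategy is convenient.

\begin{thm}\label{thm:prompt}
Let $L$ be a bounded rule and put $A_L(\theta)=\E[Z_\theta(L)]$ for real $\theta$. The prompt
strategy that always uses $L$ is resilient if, for some $\xi\ge0$,
\begin{equation}
A_L(b)\Big(1+C_\xi\,e^{(1+\xi)bt_r}A_L(-\xi b)^{n-1}\Big)<1,\qquad
C_\xi=\frac{\xi^\xi}{(1+\xi)^{1+\xi}},\quad C_0=1. \label{eq:prompt}
\end{equation}
\end{thm}

\begin{proof}
Since $C_\xi=\sup_{y\ge1}(y-1)y^{-1-\xi}$, all positive $X,X'$ satisfy
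$\max\{X,X'\}\le X+C_\xi X'(X'/X)^\xi$. For $k\ge n$, take $X=e^{b(s_{k-1}+L_{k-1})}$ and
$X'=e^{br_k}$. Then
\[
\max\{X,X'\}=e^{bs_k},\qquad X'/X\le\exp\Big(bt_r-b\sum_{j=k-n+1}^{k-1}L_j\Big).
\]
Multiply by $\exp(-c\sum_{j<k}U_j)$ and use independence. The numbers $v_k=\E[e^{Y(0,s_k)}]$
satisfy
\[
v_k\le A_L(b)\,v_{k-1}+A_L(b)\,C_\xi\,e^{(1+\xi)bt_r}A_L(-\xi b)^{n-1}\,v_{k-n}.
\]
The two coefficients sum to less than one, so $v_k$ decays geometrically.

Let $(s'_m)$ be the prompt schedule generated by $L_k,L_{k+1},\dots$ from time zero. Every
re-initialization caused by a session before $k$ ends by time $s_k+t_r$. Induction on $m$ gives
$s_{k+m}\le s_k+t_r+s'_m$, and hence $\E[e^{Y(s_k,s_{k+m})}\mid\Hc_k]\le e^{bt_r}v_m$. Also
$s_{k+1}-s_k\le L_k+t_r$. Lemma~\ref{lem:suff}(b) completes the proof.
\end{proof}

\subsection{Performance Limit of Every Strategy}

\begin{thm}\label{thm:converse}
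If a resilient strategy with $n$ controllers exists, then
\begin{align}
\Lambda(\theta)+(b-\theta)T_0&<0\quad\text{for all }\theta\in[b/n,b], \label{eq:nec}\\
\Lambda(b)+(n-1)\Lambda(0)+bt_r&<0. \label{eq:nec2}
\end{align}
\end{thm}

\begin{proof}
Use the prompt strategy of Theorem~\ref{thm:exact}. Let $I_k=s_{k+1}-s_k-L_k\ge0$ be the idle
time after session $k$. For $k\ge n$, let $\sigma_k=s_k-r_k\ge0$ be the waiting time of the
controller used in session $k$. Then $\sigma_k=s_k-s_{k-n+1}+I_{k-n}-t_r$. In the sum over
$n\le k\le m$, each increment $s_{j+1}-s_j$ occurs at most $n-1$ times. Thus
\[
(n-1)s_m\ge\sum_{k=n}^m\sigma_k-\sum_{k<m}I_k+(m-n+1)t_r.
\]
Multiply by $(b-\theta)/(n-1)$ and add $\theta s_m=\theta\sum_{k<m}(L_k+I_k)$. This gives
\begin{equation}
\begin{split}
Y(0,s_m)\ge{}&\sum_{k<m}(\theta L_k-cU_k)+(m-n+1)(b-\theta)T_0\\
&+\frac{n\theta-b}{n-1}\sum_{k<m}I_k+\frac{b-\theta}{n-1}\sum_{k=n}^m\sigma_k.
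\end{split}\label{eq:path}
\end{equation}
For $\theta\in[b/n,b]$, the second line is nonnegative. By \eqref{eq:Lambda} and
Assumption~\ref{as:iid}, $\E[e^{\theta L_k-cU_k}\mid\Hc_k]\ge e^{\Lambda(\theta)}$. Therefore
\[
\E[e^{Y(0,s_m)}]\ge\exp\big(m\Lambda(\theta)+(m-n+1)(b-\theta)T_0\big).
\]
The left side tends to zero, which proves \eqref{eq:nec}.

Next, \eqref{eq:feas} gives $s_{jn}\ge\sum_{i<j}(L_{in}+t_r)$. Use the same conditional bound
with $\theta=b$ when $n$ divides $k$, and with $\theta=0$ otherwise. It shows that
$\ln\E[e^{Y(0,s_{jn})}]$ is at least $j$ times the left side of \eqref{eq:nec2}, which must
therefore be negative.
\end{proof}

\subsection{Stealthy and Instantly Detected Attacks}

\begin{thm}\label{thm:closed}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For stealthy attacks, a resilient strategy exists if and only if, for some
$T\ge t_c$,
\begin{equation}
\E\Big[\exp\Big(b\max\Big\{T,\frac{T+t_r}{n}\Big\}-c\min\{\tau,T-t_c\}\Big)\Big]<1.
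\label{eq:stealthy}
\end{equation}
\item[(b)] For instantly detected attacks, put $A=e^{bt_c}\E[e^{-a\tau}]$ and
$B=\E[e^{-c\tau}]$. The condition $\max\{A,\,AB^{n-1}e^{bt_r}\}<1$ is necessary for a resilient
strategy to exist, and $A+AB^{n-1}e^{bt_r}<1$ is sufficient.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Sufficiency follows from Theorem~\ref{thm:alg} with $K=0$, $\psi(q)=bq^+$, $L\equiv M=T$,
and $\rho=\max\{T,(T+t_r)/n\}$.

For necessity, put $Q(T)=\ln\E[e^{-cU(T)}]$. This function is Lipschitz, and for almost every
$y>0$,
\[
Q'(t_c+y)=-\frac{c\,\mathbb P(\tau>y)}{\E[e^{c(y-\tau)^+}]}.
\]
The numerator is nonincreasing and the denominator is nondecreasing. Hence $Q$ is convex on
$[t_c,\infty)$, whatever the law of $\tau$.

All rules are constants. For $\theta\in[b/n,b]$, \eqref{eq:nec} gives $\Lambda(\theta)<0$, so
the constants $T<t_c$ can be left out of the infimum in \eqref{eq:Lambda}. Condition
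\eqref{eq:nec} then says that $\inf_{T\ge t_c}F(T,\theta)<0$ for each $\theta\in[b/n,b]$, where
\[
F(T,\theta)=\theta T+(b-\theta)T_0+Q(T).
\]
The minimax theorem \cite{Sion} gives $\inf_T\max_\theta F=\max_\theta\inf_TF$ for a continuous
function on a product of intervals that is convex in $T$ and concave in $\theta$, provided that
the $\theta$-interval is compact. So one $T\ge t_c$ makes both $F(T,b)=bT+Q(T)$ and
$F(T,b/n)=b(T+t_r)/n+Q(T)$ negative. This is \eqref{eq:stealthy}.

(b) Nothing is observed before age $t_c$. A rule is therefore either a constant smaller than
$t_c$ or is at least $t_c$ almost surely. On $[t_c,\infty)$, $Z_b$ is minimized at $t_c+\tau$,
where it equals $e^{bt_c-a\tau}$. The rules $L=\min\{t_c+\tau,M\}$ have $A_L(b)\to A$ and
$A_L(0)\to B$ as $M\to\infty$, by dominated convergence. Thus $e^{\Lambda(b)}=\min\{1,A\}$, and
Theorem~\ref{thm:converse} gives necessity. Theorem~\ref{thm:prompt}, with $\xi=0$ and large
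$M$, gives sufficiency.
\end{proof}

\begin{remark}
Condition \eqref{eq:rotation} is the single choice $T=T_0$ in \eqref{eq:stealthy}. It can pay
to release a controller early and leave the plant idle. For $a=b=1$, $t_c=0$, $\tau\equiv1$,
and $t_r=2.5$, the fixed rotation needs three controllers, whereas \eqref{eq:stealthy} holds
with $n=2$ and $T=1$. In part (b), $A<1$ gives $n_*=bt_r/\ln(1/B)+O(1)$. If $A+B\le1$, the
necessary condition for $n$ implies the sufficient condition for $n+1$, so $n_*$ is determined
to within one controller.
\end{remark}

\subsection{Minimum Number of Controllers for an Arbitrary Detector}

From here on, $a$, $b$, $t_c$, and the law of $(\tau,D)$ are fixed. Constants depend only on
these data unless stated otherwise.

\begin{lem}\label{lem:trunc}
For every $\theta\in[0,b]$ and $M\ge1$ there is a rule $L\le M$ with
\[
\E[Z_\theta(L)]\le e^{\Lambda(\theta)}(1+Ce^{-aM}),\qquad
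\E[L^2Z_\theta(L)]\le Ce^{\Lambda(\theta)}\min\{M^2,1/\theta\},
\]
where $1/0=\infty$. Moreover, $\Lambda$ is continuous on $[0,b]$.
\end{lem}

\begin{proof}
Write $Z=Z_\theta$. Since $0<e^{\Lambda(0)}\le e^{\Lambda(\theta)}\le1$, factors
$e^{\pm\Lambda(\theta)}$ can be absorbed in $C$. Take a bounded rule $N$ with
$\E[Z(N)]\le e^{\Lambda(\theta)}+e^{-aM}$, and set $L=N\wedge M$.

We have $\dot Z=\theta Z-cZ\,\mathbf 1\{t_c<t<t_c+\tau\}$ almost everywhere, and
$Z(t)\le e^{ct_c-at}$ when the indicator is one. For every $y\ge0$, it follows that
\begin{equation}
Z(N)-Z(N\wedge y)\ge\theta\int_{N\wedge y}^NZ(t)\,dt-Ce^{-ay}. \label{eq:tail}
\end{equation}
Taking $y=M$ gives the first bound, and therefore also $\E[L^2Z(L)]\le CM^2$.

For $y\le M$, use $\E[Z(N\wedge y)]\ge e^{\Lambda(\theta)}$ in \eqref{eq:tail} to obtain
$\theta\,\E\int_{N\wedge y}^NZ(t)\,dt\le Ce^{-ay}$. On $\{L\ge y+1\}$, the range of integration
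contains $[L-1,L]$, where $Z(t)\ge e^{-b}Z(L)$. Hence, for $\theta>0$,
\[
\E[Z(L);\,L\ge y+1]\le Ce^{-ay}/\theta.
\]
This holds trivially for $y>M$ as well. Integrating the tail gives $\E[L^2Z(L)]\le C/\theta$.

Finally, the infimum in \eqref{eq:Lambda} restricted to $L\le M$ is $M$-Lipschitz in $\theta$.
By the first bound, it converges uniformly to $\Lambda$.
\end{proof}

\begin{thm}[Main result]\label{thm:main}
If $\Lambda(b)=0$, then $n_*(t_r)=\infty$ for every $t_r>0$. If $\Lambda(b)<0$, define
\[
\kappa=\max_{0\le\theta\le b}\frac{b-\theta}{-\Lambda(\theta)}\in(0,\infty).
\]
Then $\kappa t_r<n_*(t_r)<\infty$ for every $t_r>0$, and
\[
n_*(t_r)=\kappa t_r+O\big(\sqrt{t_r}\,\ln t_r\big)\quad\text{as }t_r\to\infty.
\]
Alg.~\ref{alg} attains this upper bound.
\end{thm}

\begin{proof}
Suppose that $n$ controllers suffice. Condition \eqref{eq:nec} at $\theta=b$ gives
$\Lambda(b)<0$. For $\theta\ge b/n$, it gives $(b-\theta)/(-\Lambda(\theta))<(n-1)/t_r$. At
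$\theta=b/n$, it reads $-\Lambda(b/n)>bt_r/n$. For $\theta<b/n$, monotonicity then yields
\[
\frac{b-\theta}{-\Lambda(\theta)}\le\frac{b}{-\Lambda(b/n)}<\frac{n}{t_r}.
\]
Thus $n>\kappa t_r$.

For the upper bound, put
\begin{equation}
\rho_*=1/\kappa,\qquad G(\theta)=\Lambda(\theta)+(b-\theta)\rho_*, \label{eq:G}
\end{equation}
so that $\max_{[0,b]}G=0$. For $0<\delta\le1/2$ and $\rho=(1-\delta)\rho_*$,
\begin{equation}
\Lambda(\theta)+(b-\theta)\rho=(1-\delta)G(\theta)+\delta\Lambda(\theta)
\le\tfrac12G(\theta)-\delta|\Lambda(b)|. \label{eq:margin}
\end{equation}
If $\psi$ is continuously differentiable, write $\theta=\psi'(q)$ and
$R(z)=\psi(q+z)-\psi(q)-\theta z$. The left side of \eqref{eq:drift} then equals
\begin{equation}
e^{(b-\theta)\rho}\,\E\big[Z_\theta(L)\,e^{R(L-\rho)}\big]. \label{eq:split}
\end{equation}
Choose $\psi'(q)=bq/K$ on $[0,K]$, so that $R(z)\le bz^2/(2K)$. Let $M\ge\max\{1,\rho_*\}$,
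and for each $q$ take the rule of Lemma~\ref{lem:trunc} at $\theta=\psi'(q)$. Since
$|L-\rho|\le M$, the logarithm of \eqref{eq:split} is at most
\[
-\delta|\Lambda(b)|+Ce^{-aM}+\frac{bM^2}{2K}.
\]
Set $M=a^{-1}\ln t_r$, $K=\sqrt{t_r}\ln t_r$, and $\delta=C'\ln t_r/\sqrt{t_r}$, where
$C'>b/(2a^2|\Lambda(b)|)$. The last display is negative for large $t_r$.
Theorem~\ref{thm:alg} applies with
\[
n=1+\lceil(t_r+K)/\rho\rceil=\kappa t_r+O(\sqrt{t_r}\ln t_r).
\]
Finiteness for the remaining $t_r$ follows from the monotonicity of $n_*$.
\end{proof}

\begin{remark}
The parameter $\theta$ is the price of keeping the current controller for one more time unit.
It equals $b$ when a replacement is freely available, and it equals $0$ when the plant would
otherwise be idle. Alg.~\ref{alg} reads this price from the credit as $\psi'(q)$. The constant
$\kappa$ is set by the least favorable price.
\end{remark}

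\subsection{Exact Order of the Remainder}

Assume $\Lambda(b)<0$. With $G$ as in \eqref{eq:G}, let $\Theta=\{\theta:G(\theta)=0\}$ be the
set of maximizers in the definition of $\kappa$. Consider two conditions:
\begin{enumerate}
\item[(N1)] $\Theta\subset(0,b)$, and near each point of $\Theta$ the function $\Lambda$ is
twice continuously differentiable with $\Lambda''<0$.
\item[(N2)] $\E[Z_b(\rho_*)]>1$.
\end{enumerate}
The second says that \eqref{eq:rotation} fails strictly at the period $\rho_*$. Both are
verified for a family of imperfect detectors in Sec.~\ref{sec:partial}.

\begin{thm}\label{thm:cube}
Under (N1) and (N2), for all sufficiently large $t_r$,
\[
C^{-1}t_r^{1/3}\le n_*(t_r)-\kappa t_r\le C\,t_r^{1/3}.
\]
The upper bound requires only (N1) and is attained by Alg.~\ref{alg}.
\end{thm}

\begin{proof}
\emph{Step 1: upper bound.} By (N1), the compact set $\Theta$ is finite and
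$G(\theta)\le-C^{-1}\operatorname{dist}(\theta,\Theta)^2$ on $[0,b]$. Let $0<\delta\le1/2$,
$\rho=(1-\delta)\rho_*$, and $g(\theta)=\delta+\operatorname{dist}(\theta,\Theta)^2$. By
\eqref{eq:margin}, there is $\gamma>0$, independent of $\delta$, with
\[
\Lambda(\theta)+(b-\theta)\rho\le-3\gamma g(\theta)\quad(0\le\theta\le b).
\]
For a constant $\epsilon>0$ to be fixed, solve $\vartheta'=\epsilon g(\vartheta)$ with
$\vartheta(0)=0$, up to the point $K$ where $\vartheta(K)=b$. Then
\[
K=\int_0^b\frac{d\theta}{\epsilon g(\theta)}\le\frac{\pi|\Theta|}{\epsilon\sqrt\delta}.
\]
Extend $\vartheta$ by constants outside $[0,K]$, and let $\psi'=\vartheta$. Since
$|g'|\le2\sqrt g$ except at finitely many points, the map $q\mapsto g(\vartheta(q))^{-1/2}$ is
$\epsilon$-Lipschitz.

Fix $q\in[0,K]$ and abbreviate $\theta=\vartheta(q)$ and $g=g(\theta)\le1+b^2$. Apply
Lemma~\ref{lem:trunc} with
\[
M=M_0+a^{-1}\ln\big((1+b^2)/g\big),
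\]
where $M_0\ge\max\{1,\rho_*\}$ is a large constant. The resulting rule satisfies
\[
\E[Z_\theta(L)]\le e^{\Lambda(\theta)}(1+\gamma g),\qquad
\E[(L-\rho)^2Z_\theta(L)]\le C_1e^{\Lambda(\theta)},
\]
with $C_1$ independent of $q$, $\delta$, and $\epsilon$. Indeed, $1/\theta$ is bounded when
$\theta\ge\frac12\min\Theta$. For smaller $\theta$, $g$ is bounded away from zero, so $M$ is
bounded.

The product $gM^2$ is also uniformly bounded. We can therefore fix $\epsilon$, independently of
$q$ and $\delta$, such that $2\epsilon\sqrt g\,M\le1$, $2\epsilon gM^2\le1$, and
$4\epsilon C_1\le\gamma$. For $|z|\le M$, the Lipschitz property gives
$g(\vartheta(q+z))\le4g$. Hence $0\le R(z)\le2\epsilon gz^2\le1$ and $e^{R(z)}\le1+2R(z)$.
Expression \eqref{eq:split} is thus at most
\[
e^{-3\gamma g}(1+\gamma g+4\epsilon C_1g)\le e^{-\gamma g}<1.
\]
Because $g\ge\delta$, the rules have a common bound. Theorem~\ref{thm:alg} applies with
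$n=1+\lceil(t_r+K)/\rho\rceil=\kappa t_r+O(\delta t_r+\delta^{-1/2})$. Take
$\delta=t_r^{-2/3}$.

\medskip\noindent
\emph{Step 2: nearly optimal rules have fluctuating lengths.} Fix $\theta_*\in\Theta$ and put
$d(z)=\min\{z^2,1\}$. We claim that there is $v\in(0,1]$ such that all $\theta$ near
$\theta_*$ and all bounded rules satisfy
\begin{equation}
\big(\E[Z_\theta(L)]-e^{\Lambda(\theta)}\big)+\E[Z_\theta(L)\,d(L-\rho_*)]\ge v.
\label{eq:fluct}
\end{equation}
Otherwise, both nonnegative terms tend to zero along some $\theta_i\to\theta_*$ and rules
$L^{(i)}$. Since $Z_\theta\ge e^{-c\tau}>0$, we get $L^{(i)}\to\rho_*$ in probability. Fatou's
lemma then gives
$\E[Z_{\theta_*}(\rho_*)]\le e^{\Lambda(\theta_*)}=e^{-(b-\theta_*)\rho_*}$, contrary to (N2).

For $0\le\eta\le1$, \eqref{eq:fluct} and $\Lambda\le0$ imply
\begin{equation}
\E\big[Z_\theta(L)e^{\eta d(L-\rho_*)}\big]\ge e^{\Lambda(\theta)}+\eta v
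\ge e^{\Lambda(\theta)+\eta v/2}. \label{eq:gain}
\end{equation}
By (N1), there is also $C_2$ with $G(\theta_*+h)\ge-C_2h^2$ for small $|h|$. Fix a new constant
$\epsilon\le\min\{1,\,b-\theta_*,\,v/(64C_2)\}$, positive and so small that this bound and
\eqref{eq:gain} hold at $\theta=\theta_*+h$ whenever $|h|\le\epsilon$.

\medskip\noindent
\emph{Step 3: fluctuations force idling or waiting.} Let $n=n_*(t_r)$, which is large when
$t_r$ is large. Take the prompt strategy of Theorem~\ref{thm:exact}, with $I_k$ and $\sigma_k$
as in \eqref{eq:path}. Let $\ell$ be the least even integer with $\ell\ge n^{2/3}$. For large
$n$, we have $\ell\le n-1$ and
\begin{equation}
\epsilon\ell^{-3/2}\le\frac{b-\theta_*}{n-1},\qquad
\epsilon\ell^{-1/2}\le\frac{n\theta_*-b}{n-1}. \label{eq:weights}
\end{equation}
Let $\varphi(y)=y^2/4$ for $|y|\le2$ and $\varphi(y)=|y|-1$ otherwise. This function is convex,
continuously differentiable, and $1$-Lipschitz. For $k\ge n$ and $0\le j\le\ell$, define
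\begin{gather*}
y_{k,j}=\frac{s_k+j\rho_*-r_{k+j}}{\sqrt\ell},\qquad
\omega_j=\frac{\epsilon(\ell-j)}{\ell^2},\\
\Phi_k=\sum_{j=1}^\ell\omega_j\varphi(y_{k,j}),\qquad
F_k(z)=\sum_{j=1}^\ell\omega_{j-1}\,\varphi\Big(y_{k,j}+\frac z{\sqrt\ell}\Big).
\end{gather*}
These are $\Hc_k$-measurable because $k+j-n\le k-1$. The function $F_k$ is
$\epsilon\ell^{-1/2}$-Lipschitz, so $h_k=F_k'(0)$ satisfies $|h_k|\le\epsilon\ell^{-1/2}$.

The contribution of index $j$ to $F_k(z)-\Phi_k-h_kz$ is, with $y=y_{k,j}$,
\[
\frac{\epsilon}{\ell^2}\varphi(y)+\omega_{j-1}
\Big[\varphi\Big(y+\frac z{\sqrt\ell}\Big)-\varphi(y)-\varphi'(y)\frac z{\sqrt\ell}\Big].
\]
Both terms are nonnegative. If $|y|\ge1$, the first is at least $\epsilon/(4\ell^2)$. If
$|y|<1$, the bracket equals $z^2/(4\ell)$ for $|z|\le1$, and by convexity it is at least
$d(z)/(4\ell)$ for all $z$. For $j\le\ell/2$ we have $\omega_{j-1}\ge\epsilon/(2\ell)$, so each
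such index contributes at least $\epsilon d(z)/(8\ell^2)$. Hence
\begin{equation}
F_k(z)\ge\Phi_k+h_kz+\eta d(z),\qquad\eta=\frac{\epsilon}{16\ell}. \label{eq:Flow}
\end{equation}

Put $z_k=L_k-\rho_*$. Then $y_{k+1,j-1}=y_{k,j}+(z_k+I_k)/\sqrt\ell$ and
$y_{k+1,0}=\sigma_{k+1}/\sqrt\ell$. As $\omega_\ell=0$, this gives
$F_k(z_k+I_k)=\Phi_{k+1}+\omega_0\varphi(\sigma_{k+1}/\sqrt\ell)$. By the Lipschitz bounds,
\begin{equation}
F_k(z_k)\le\Phi_{k+1}+\epsilon\ell^{-3/2}\sigma_{k+1}+\epsilon\ell^{-1/2}I_k. \label{eq:Fup}
\end{equation}

\medskip\noindent
\emph{Step 4: lower bound.} The session lengths are uniformly bounded and
$s_{k+1}-s_k\le L_k+t_r$. Hence $\Phi_k$ is bounded uniformly in $k$. Combine \eqref{eq:Flow}
and \eqref{eq:Fup}, and sum over $n\le k<m$. By \eqref{eq:weights}, the result can be inserted
into \eqref{eq:path} at $\theta=\theta_*$:
\[
Y(0,s_m)\ge\sum_{k=n}^{m-1}
\big[\theta_*L_k-cU_k+h_kz_k+\eta d(z_k)+(b-\theta_*)T_0\big]-C_3.
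\]
The constant $C_3$ may depend on $n$, $t_r$, and the strategy, but not on $m$. By
\eqref{eq:gain} at $\theta=\theta_*+h_k$, the exponential of the $k$th summand has conditional
mean, given $\Hc_k$, whose logarithm is at least
\[
G(\theta_*+h_k)+\frac{\eta v}2-(b-\theta_*)(\rho_*-T_0)
\ge\frac{v\epsilon}{64\ell}-(b-\theta_*)(\rho_*-T_0).
\]
Here we used $C_2h_k^2\le C_2\epsilon^2/\ell\le v\epsilon/(64\ell)$. Since
$\E[e^{Y(0,s_m)}]\to0$, the right side must be negative. Thus
$\rho_*-T_0\ge C^{-1}n^{-2/3}$. Multiplying by $\kappa(n-1)$ gives
$n-1-\kappa t_r\ge C^{-1}n^{1/3}$, and $n>\kappa t_r$ completes the proof.
\end{proof}

\section{Example Studies}\label{sec:examples}

In this section, $\tau$ is exponential with rate $\nu$, and $\mu=c+\nu$. All numbers are
evaluations of closed-form expressions.

\subsection{Example of a Detector That Misses Attacks}\label{sec:partial}

Suppose that, independently of $\tau$, an attack is detected instantly with probability
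$p\in[0,1)$ and is never detected otherwise. Until an alarm occurs, a rule can only follow a
deterministic timer. After an alarm, waiting cannot decrease $Z_\theta$. Apart from
$L\equiv0$, it therefore suffices to consider release at the alarm or at age $t_c+y$, whichever
comes first. With $\beta=(1-p)\nu/\mu$,
\[
e^{-\theta t_c}\E[Z_\theta(L)]=e^{-(\mu-\theta)y}
+p\nu\,\frac{1-e^{-(\mu-\theta)y}}{\mu-\theta}+\beta e^{\theta y}(1-e^{-\mu y}).
\]
The derivative in $y$ is $e^{\theta y}[\theta\beta-(c-\theta+\theta\beta)e^{-\mu y}]$. For
$\theta\in(0,b]$, it changes sign once, at $y_\theta$ below. Substitution gives
$\Lambda(\theta)=\min\{0,\theta t_c+\Gamma(\theta)\}$, where
\begin{equation}
y_\theta=\frac1\mu\ln\Big(1+\frac{c-\theta}{\theta\beta}\Big),\qquad
\Gamma(\theta)=\ln\frac{\nu\,[\,p+(1-p)e^{\theta y_\theta}]}{\mu-\theta}. \label{eq:Gamma}
\end{equation}
We have $\Gamma(b)<0$ because the derivative at $y=0$ is negative. By Theorem~\ref{thm:main},
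some number of controllers suffices exactly when $t_c<-\Gamma(b)/b$.

Now let $0<p<1$. We check that (N1) and (N2) hold for all but countably many such $t_c$. Since
$y_\theta\to\infty$ and $\theta y_\theta\to0$ as $\theta\downarrow0$, the right derivative of
$\Lambda$ at zero is $+\infty$. Thus $0\notin\Theta$. Also $b\notin\Theta$, because $G(b)<0$.
At a point of $\Theta$ we have $G=G'=0$ and $\Gamma''\le0$, and therefore
\[
bt_c+\Gamma(\theta)+(b-\theta)\Gamma'(\theta)=0.
\]
The function $\Gamma$ does not depend on $t_c$. It is analytic and not affine on $(0,b)$, so
$\Gamma''$ has at most countably many zeros. Each of them satisfies the last equation for only
one $t_c$. This gives (N1) for all other $t_c$.

Condition (N2) is immediate if $\rho_*\le t_c$. Otherwise, release at the earlier of the alarm
and age $\rho_*$ has the same protected time as $L\equiv\rho_*$, and it is shorter with
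positive probability. For $\theta\in\Theta$, this shows that
$\E[Z_\theta(\rho_*)]>e^{\Lambda(\theta)}=e^{-(b-\theta)\rho_*}$, which is (N2).

\subsection{Comparison with the Fixed Rotation}

Suppose now that attacks are instantly detected.

\noindent{\bf An Unbounded Saving}: Let $t_c=0$. By Jensen's inequality and
$1-e^{-x}\le x/(1+x/2)$, condition \eqref{eq:rotation} requires
\[
bT_0<\frac c\nu(1-e^{-\nu T_0})\le\frac{cT_0}{1+\nu T_0/2}.
\]
The fixed rotation therefore needs $n-1>b\nu t_r/(2a)$. In contrast,
Theorem~\ref{thm:closed}(b) gives
\[
n_*=\frac{b\,t_r}{\ln(1+c/\nu)}+O(1),\qquad\frac{b}{\ln(1+c/\nu)}\le\nu+b.
\]
As $t_r\to\infty$, the ratio of the two requirements has lower limit at least
$b\nu/(2a(\nu+b))$. This is unbounded as $a\downarrow0$.

\noindent{\bf No Fixed Rotation Suffices}: Take $a=0.2$, $b=1$, $t_r=1$, and $t_c=0.01$, the
constants quoted for the third-order example in \cite{FKK}, with our exponential attack law and
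$\nu=10$. For constant rules, \eqref{eq:Gamma} with $p=0$ gives
\[
\min_{T\ge t_c}\ln\E[Z_b(T)]=0.01+\frac{\ln1.224}{11.2}-\ln1.02\approx0.0082>0.
\]
By Remark~\ref{rem:rotation}, the fixed rotation is not resilient for any $n$. For
$L=\min\{t_c+\tau,M\}$ and $\theta\le b$, we have
$A_L(\theta)\to e^{\theta t_c}\nu/(\mu-\theta)$ as $M\to\infty$. With $n=16$ and $\xi=8$, the
left side of \eqref{eq:prompt} tends to
\[
\frac{e^{0.01}}{1.02}\Big(1+\frac{8^8}{9^9}\,e^{9}\Big(\frac{e^{-0.08}}{1.92}\Big)^{15}\Big)
\approx0.9961<1.
\]
Sixteen controllers thus suffice. Theorem~\ref{thm:closed}(b) shows that every strategy needs
at least ten.

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ sessions and isolated spare controllers, the redundancy needed for mean-square
boundedness over a Lyapunov class of plants is governed by a stopping problem for one session.
This gives an exact closed-form test for stealthy attacks and the leading term of the minimum
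number of controllers for any detector. A credit-based strategy attains that term, and under
(N1) and (N2) it also attains the optimal order of the remainder. The necessary conditions
concern the worst plant in the class, so a particular plant may need fewer controllers.
Attackers who learn across sessions, and spare controllers that remain exposed while they wait,
are left for future work.

\end{document}
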